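# A SHORT PROOF OF THE LIMIT THEOREMS FOR ESTIMATED BLOCK REPLACEMENT POLICIES

Claude

*Autonomous unpublished manuscript*

**SUMMARY** Crowell and Sen estimated the optimal block replacement period by stochastic approximation. For a smooth renewal function, a unimodal cost and suitable step sizes, they proved almost sure convergence and asymptotic normality. These theorems are given a short, self-contained proof, in which normality follows from one contraction inequality. Neither an increasing failure rate nor a finite upper bound on the period is needed. The change of variable in the procedure must have a positive derivative away from the optimum. This condition is tacit in the original proof, and convergence can fail without it.

## 0. NOTATION

Derivatives are written $G'$, $G''$ and $G^{(r)}$. The letter $K$ stands for a finite constant, free of $n$ and $x$, whose value may change from line to line. We write $\|X\|_p=(E|X|^p)^{1/p}$, $I[\ ]$ for an indicator, and $\xrightarrow{D}$ for convergence in distribution. A normal law $N(\mu,\sigma^2)$ may be degenerate. The labels A1–A9 refer to the assumptions of Crowell and Sen; those made here are B1–B5.

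## 1. INTRODUCTION

Under block replacement with period $t$, a part is renewed at each failure, at cost $C_1$, and also at times $t,2t,\dots$, at cost $C_2<C_1$. Let $F$ be the lifetime distribution and $H$ its renewal function. The long-run cost per unit time is $[C_1H(t)+C_2]/t$ (Barlow and Proschan (1965)), and its derivative has the sign of

$$D(t)=C_1tH'(t)-C_1H(t)-C_2 .$$

When $F$ is unknown, the optimal period $\phi^*$, a zero of $D$, has to be estimated.

Crowell and Sen adapted to this problem the stochastic approximation method that Frees (1983) had used for age replacement. They estimated the renewal density by a difference quotient (their Theorems 2.1 and 2.2), by a general estimator (their Theorem 3.1), and by a kernel estimator (their Corollary 3.1). Their proofs use ten lemmas to check the hypotheses of theorems of Robbins and Siegmund (1971) and Fabian (1968). We know of no other proof for this procedure.

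Fabian's theorem itself takes some work. In the one-dimensional account of Renlund (2011), an unbiased linear recursion is first treated by characteristic functions. Its second moment is then bounded, and the true recursion is compared with it by way of Egorov's theorem. The finite-time analyses of Haque et al. (2026) and Kong and Srikant (2026) also separate a linear recursion from a residual.

Here one inequality, (2.7), replaces these stages. It bounds the distance $d_{n+1}$ from the law of the scaled error to its limit in terms of $d_n$. Nonlinearity contributes a term proportional to the first absolute moment of the scaled error, and the distance is chosen so that $d_n$ controls this moment. No preliminary rate or tightness estimate is then required. Apart from elementary renewal theory, the only theorems quoted are the convergence theorem for nonnegative supermartingales and Lévy's continuity theorem.

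The ingredients have earlier sources. Replacing an increment by a normal one inside a smooth test function is the method of Lindeberg (1922) and Trotter (1959). Contraction in such metrics, with a normal law split to imitate the recursion, is used by Neininger and Rüschendorf (2004). One-step recursions for the distance to the limit occur in Fabian's argument and in Cheng, Bartlett and Jordan (2019), and the final numerical step goes back to Chung (1954). The proof of almost sure convergence is the supermartingale argument of Gladyshev (1965) and Robbins and Siegmund. Lemma 2.1 is a factorial moment form of a tail estimate of Crowell and Sen.

Section 2 proves both limit theorems for a general estimator. Section 3 applies them to kernel estimators, of which the difference quotient is a special case.

## 2. THE GENERAL ALGORITHM

Let $g:\mathbb R\to(0,\infty)$ be a known change of variable, and let $g(\phi)=\phi^*$. Put $G=H\circ g$ and

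$$M(x)=C_1g(x)G'(x)-g'(x)[C_1G(x)+C_2].$$

When $H$ is differentiable, $M(x)=g'(x)D(g(x))$.

At stage $n$ one observes a renewal process $N_n$ with lifetime distribution $F$ and renewal times $S_{n1}<S_{n2}<\cdots$. One also forms an estimator $\hat h_n(x)$ of $G'(x)$, jointly measurable in $x$ and the data. The pairs $(N_n,\hat h_n)$ are independent. Starting from a constant $\phi_1$, and with step sizes $a_n>0$, define

$$\phi_{n+1}=\phi_n-a_nW_n(\phi_n),\qquad W_n(x)=C_1g(x)\hat h_n(x)-g'(x)[C_1N_n(g(x))+C_2].\tag{2.1}$$

A random $\phi_1$ independent of the data is covered by conditioning. Crowell and Sen write $Dg$, $hg_n$ and $Dg_n$ for $M$, $\hat h_n$ and $W_n$.

The assumptions are as follows.

**B1:** $F(0)=0$. The function $g$ is strictly increasing, $g'$ is bounded and continuous, and $G'$ exists and is continuous.

**B2:** $(x-\phi)M(x)>0$ for $x\ne\phi$.

**B3:** For some $b_n\ge0$ and some bounded sequence $c_n>0$,

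$$\sup_x|E\hat h_n(x)-G'(x)|\le Kb_n,\qquad \sup_xE\hat h_n(x)^2\le K/c_n,$$

and $\sum a_n=\infty$, $\sum a_nb_n<\infty$, $\sum a_n^2/c_n<\infty$.

**B4:** $a_n=A/n$ and $c_n=Cn^{-\gamma}$, with $A,C>0$ and $0<\gamma<1$. The derivative $M'(\phi)$ exists, and $\Gamma=AM'(\phi)$ exceeds $\nu=(1-\gamma)/2$.

**B5:** As $(n,x)\to(\infty,\phi)$,

$$n^{\nu}[E\hat h_n(x)-G'(x)]\to\Phi_1,\qquad n^{-\gamma}E\hat h_n(x)^2\to\Phi_2,\qquad E|\hat h_n(x)|^3=O(n^{2\gamma}).$$

We record some immediate consequences. Since $F(0)=0$, elementary renewal theory (Feller (1971)) gives

$$H(0+)=0,\qquad H(t+\ell)-H(t)\le 1+H(\ell)<\infty\quad(t,\ell\ge0),\tag{2.2}$$

and hence $H(t)\le K(1+t)$. By B1 and B2, $g(x)\le K(1+|x-\phi|)$, $M$ is continuous, and $M(\phi)=0$. Finally,

$$EW_n(x)=M(x)+C_1g(x)[E\hat h_n(x)-G'(x)].\tag{2.3}$$

**Theorem 2.1:** *Under B1–B3, $\phi_n\to\phi$ a.s.*

**Theorem 2.2:** *Under B1–B5, $n^{\nu}(\phi_n-\phi)\xrightarrow{D}N(\mu,\sigma^2)$, where*

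$$\mu=-\frac{AC_1g(\phi)\Phi_1}{\Gamma-\nu},\qquad \sigma^2=\frac{A^2C_1^2g(\phi)^2\Phi_2}{2(\Gamma-\nu)} .$$

These two theorems contain Theorem 3.1 of Crowell and Sen. Their A1 and A3, with the smoothness of $G$ that they assume throughout, give B1. Their A6 is B4. With $\gamma=1/(2r+1)$, $c_n=Cn^{-\gamma}$ and $b_n=n^{-r\gamma}$, their A4 and A7 give B3, and their A7 and A8 give B5. In part (a) of their theorem this choice of $c_n$ is implicit: the sums that their proof takes to be finite are those in B3.

Their A2 says that $D$ is negative to the left of $\phi^*$ and positive to the right. It gives B2 provided that $g'(x)>0$ for $x\ne\phi$. They ask only that $g$ be strictly increasing, but their proof uses B2. The remark ending Section 3 shows that the proviso cannot be omitted.

One lemma precedes the proofs.

**Lemma 2.1:** *Let $F(0)=0$, and let $Y$ count the renewals of $N_n$ in an interval $J$ of length $\ell$. Then*

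$$E\binom Yj\le H(\ell)^{j-1}EY\quad(j\ge1),\qquad EY^3\le K(1+\ell)^2EY .$$

**Proof:** The binomial coefficient counts the tuples $i_1<\dots<i_j$ whose renewal times all lie in $J$. For such a tuple the first time lies in $J$, and each of the $j-1$ successive gaps is at most $\ell$. These $j$ events are independent. Summing over $i_1$ gives the factor $EY$, and summing over each difference $i_{q+1}-i_q$ gives a factor $H(\ell)$. The second bound follows from $Y^3=Y+6\binom Y2+6\binom Y3$. ∎

Taking $J=(0,g(x)]$ yields

$$\|N_n(g(x))\|_3\le K(1+|x-\phi|).\tag{2.4}$$

Write $U_n=\phi_n-\phi$, and let $E_n$ be expectation given everything before stage $n$. By independence, the conditional moments of $W_n(\phi_n)$ are the moments of $W_n(x)$ evaluated at $x=\phi_n$.

**Proof of Theorem 2.1:** Put $V_n=1+U_n^2$. By B3, (2.3) and (2.4),

$$|U_n|\,|E_nW_n(\phi_n)-M(\phi_n)|\le Kb_nV_n,\qquad E_nW_n(\phi_n)^2\le KV_n/c_n .$$

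Expanding $U_{n+1}^2$ therefore gives

$$E_nV_{n+1}\le(1+e_n)V_n-2a_nU_nM(\phi_n),\qquad e_n=K(a_nb_n+a_n^2/c_n).$$

The products $\Pi_n=\prod_{j<n}(1+e_j)$ increase to a finite limit. By B2, $V_n/\Pi_n$ is a nonnegative supermartingale, so $|U_n|$ has a finite limit a.s. Dividing the last inequality by $\Pi_{n+1}$, taking expectations and summing shows that $\sum a_nU_nM(\phi_n)<\infty$ a.s. If $\lim|U_n|>0$, then B2 and the continuity of $M$ give $\liminf U_nM(\phi_n)>0$. This contradicts $\sum a_n=\infty$. ∎

**Proof of Theorem 2.2:** Put $\lambda=\Gamma-\nu>0$ and $Z_n=n^\nu U_n$. Then (2.1) reads $Z_{n+1}=\rho_nZ_n+\eta_n$, where

$$\rho_n=\Big(1+\frac1n\Big)^{\nu}\Big(1-\frac\Gamma n\Big)=1-\frac\lambda n+O(n^{-2}),\qquad \eta_n=\frac{(n+1)^\nu}{n}\,[\Gamma U_n-AW_n(\phi_n)].$$

Let $Z\sim N(\mu,\sigma^2)$. For $n$ so large that $0<\rho_n<1$, take

$$\zeta_n\sim N\big((1-\rho_n)\mu,\ (1-\rho_n^2)\sigma^2\big),$$

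independent of one another, of $Z$ and of the data. Count $\zeta_n$ as part of stage $n$. By construction, $\rho_nZ+\zeta_n$ has the law of $Z$.

*(i) The increments $\eta_n$ and $\zeta_n$ have nearly the same moments.* Clearly

$$nE\zeta_n\to\lambda\mu,\qquad nE\zeta_n^2\to2\lambda\sigma^2,\qquad nE|\zeta_n|^3\to0 .$$

In this step, $o(1)$ denotes a nonrandom function of $(n,x)$ that tends to zero as $(n,x)\to(\infty,\phi)$, evaluated at $x=\phi_n$. Since $AM(\phi_n)=\Gamma U_n+o(1)U_n$, (2.3) and B5 give

$$nE_n\eta_n=\lambda\mu+o(1)+o(1)Z_n .$$

By (2.4), $\Gamma(x-\phi)-AW_n(x)$ differs from $-AC_1g(x)\hat h_n(x)$ by a variable whose $L^3$ norm is bounded for $|x-\phi|\le1$. Minkowski's inequality and B5, with $2\nu-1=-\gamma$ and $3\nu-2+2\gamma=-\nu$, now give

$$nE_n\eta_n^2=2\lambda\sigma^2+o(1),\qquad nE_n|\eta_n|^3=o(1).$$

Fix $0<\epsilon\le\lambda/4$. We have shown that there are $m$ and $\delta>0$ such that, whenever $n\ge m$ and $|U_n|\le\delta$,

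$$|E_n\eta_n-E\zeta_n|+|E_n\eta_n^2-E\zeta_n^2|+E_n|\eta_n|^3+E|\zeta_n|^3\le\frac{\epsilon(1+|Z_n|)}{n}.\tag{2.5}$$

*(ii) Localization.* Let $\tau$ be the first $n\ge m$ with $|U_n|>\delta$. By Theorem 2.1 we may increase $m$ so that $P(\tau<\infty)\le\epsilon$, and also so that $0<\rho_n\le1-\lambda/(2n)$ for $n\ge m$. Switch to the normal increments at time $\tau$:

$$\tilde Z_m=Z_m,\qquad \tilde Z_{n+1}=\rho_n\tilde Z_n+\eta_nI[\tau>n]+\zeta_nI[\tau\le n].$$

Then $\tilde Z_n=Z_n$ for $m\le n\le\tau$.

*(iii) Contraction.* Let $\mathcal H$ be the class of $C^3$ functions $f$ with $|f'|,|f''|,|f'''|\le1$, and put

$$d_n=\sup_{f\in\mathcal H}|Ef(\tilde Z_n)-Ef(Z)| .$$

This is finite, because $EU_n^2<\infty$ by the proof of Theorem 2.1, so that $\tilde Z_n$ is integrable. The function $\sqrt{1+z^2}$ belongs to $\mathcal H$. Hence

$$1+E|\tilde Z_n|\le L+d_n,\qquad L=1+E\sqrt{1+Z^2}.$$

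Take $f\in\mathcal H$ and $n\ge m$. On $\{\tau\le n\}$ we have $\tilde Z_{n+1}=\rho_n\tilde Z_n+\zeta_n$. On $\{\tau>n\}$, expand $f$ to second order about $\rho_n\tilde Z_n$, apply $E_n$, and use (2.5). Together the two cases give

$$|Ef(\tilde Z_{n+1})-Ef(\rho_n\tilde Z_n+\zeta_n)|\le\frac{\epsilon(1+E|\tilde Z_n|)}n\le\frac{\epsilon(L+d_n)}{n}.\tag{2.6}$$

The function $z\mapsto\rho_n^{-1}Ef(\rho_nz+\zeta_n)$ again belongs to $\mathcal H$. Since $\rho_nZ+\zeta_n$ has the law of $Z$, it follows that

$$|Ef(\rho_n\tilde Z_n+\zeta_n)-Ef(Z)|\le\rho_nd_n .$$

Adding this to (2.6) and taking the supremum over $f$,

$$d_{n+1}\le\rho_nd_n+\frac{\epsilon(L+d_n)}n\le\Big(1-\frac{\lambda}{4n}\Big)d_n+\frac{\epsilon L}{n}.\tag{2.7}$$

Thus $d_{n+1}-4\epsilon L/\lambda\le(1-\lambda/(4n))(d_n-4\epsilon L/\lambda)$. The product of the factors $1-\lambda/(4n)$ tends to zero, so $\limsup d_n\le4\epsilon L/\lambda$.

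For $f\in\mathcal H$ with $|f|\le1$, step (ii) now gives

$$\limsup_n|Ef(Z_n)-Ef(Z)|\le2\epsilon+4\epsilon L/\lambda .$$

Since $\epsilon$ is arbitrary, $Ef(Z_n)\to Ef(Z)$. This applies to small multiples of $\cos tz$ and $\sin tz$ for every $t$, and Lévy's continuity theorem finishes the proof. ∎

## 3. OBTAINING THE RATES OF CONVERGENCE

Let $r\ge1$ be an integer. A *kernel of order $r$* is a bounded Borel function $k$, vanishing outside $(-1,1]$, with $\int k=1$ and $\int u^jk(u)\,du=0$ for $1\le j<r$. Put

$$\beta_1=\frac1{r!}\int u^rk(u)\,du,\qquad \beta_2=\int k(u)^2\,du .$$

For positive bandwidths $c_n\to0$, define

$$\hat h_n(x)=\frac1{c_n}\sum_i k\Big(\frac{g^{-1}(S_{ni})-x}{c_n}\Big),\tag{3.1}$$

where renewal times outside the range of $g$ are ignored. The following lemma supplies B3 and B5.

**Lemma 3.1:** *Assume B1. Let $k$ have order $r$, and let $G^{(r)}$ exist and be Lipschitz on $\mathbb R$.*

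*(a) $\sup_x|E\hat h_n(x)-G'(x)|\le Kc_n^r$. If $G^{(r+1)}$ exists near $\phi$ and is continuous at $\phi$, then $c_n^{-r}[E\hat h_n(x)-G'(x)]\to\beta_1G^{(r+1)}(\phi)$ as $(n,x)\to(\infty,\phi)$.*

*(b) $c_nE\hat h_n(x)^2$ and $c_n^2E|\hat h_n(x)|^3$ are bounded in $(n,x)$, and the first tends to $\beta_2G'(\phi)$ as $(n,x)\to(\infty,\phi)$.*

**Proof:** The expected number of points $g^{-1}(S_{ni})$ in $(a,b]$ is $G(b)-G(a)$. So for $c>0$ and bounded Borel $w$ vanishing outside $(-1,1]$,

$$E\sum_iw\Big(\frac{g^{-1}(S_{ni})-x}{c}\Big)=c\int w(u)G'(x+cu)\,du .\tag{3.2}$$

Expand $G'$ about $x$ to degree $r-1$. The kernel annihilates the terms of positive degree, and the Lipschitz condition bounds the remainder. Thus

$$\Big|\int k(u)G'(x+cu)\,du-G'(x)\Big|\le Kc^r\quad\text{for all }x\text{ and }c>0.\tag{3.3}$$

Under the extra hypothesis in (a), the remainder is $(cu)^r[G^{(r+1)}(\phi)+o(1)]/r!$ as $(c,x)\to(0,\phi)$, uniformly for $|u|\le1$. Taking $w=k$ in (3.2) proves (a).

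Since $G'\ge0$, (3.3) with $c=1$ gives $G'(x)\le K+K[G(x+1)-G(x-1)]$. By (2.2) and the boundedness of $g'$, it follows that $G'$ is bounded.

Let $Y$ count the renewals in $(g(x-c_n),g(x+c_n)]$. Both $EY$ and the length of this interval are at most $Kc_n$. As $|c_n\hat h_n(x)|\le KY$, Lemma 2.1 gives $c_n^3E|\hat h_n(x)|^3\le Kc_n$.

Now square the sum in (3.1). The diagonal terms are evaluated by (3.2) with $w=k^2$. By Lemma 2.1, the other terms have total expectation at most $KE\binom Y2\le Kc_nH(Kc_n)=o(c_n)$ in absolute value. Hence, uniformly in $x$,

$$c_nE\hat h_n(x)^2=\int k(u)^2G'(x+c_nu)\,du+o(1).$$

Since $G'$ is bounded and continuous, (b) follows. ∎

**Theorem 3.1:** *Assume B1 and B2. Let $\hat h_n$ be given by (3.1) with a kernel of order $r$, and let $G^{(r)}$ exist and be Lipschitz on $\mathbb R$.*

*(a) If $\sum a_n=\infty$, $\sum a_nc_n^r<\infty$ and $\sum a_n^2/c_n<\infty$, then $\phi_n\to\phi$ a.s.*

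*(b) If B4 holds with $\gamma>1/(2r+1)$, then $n^{(1-\gamma)/2}(\phi_n-\phi)\xrightarrow{D}N(0,\sigma^2)$, where*

$$\sigma^2=\frac{A^2C_1^2\,g(\phi)^2\,G'(\phi)\,\beta_2}{C\,[2\Gamma-(1-\gamma)]}.$$

*(c) Suppose that B4 holds with $\gamma=1/(2r+1)$, and that $G^{(r+1)}$ exists near $\phi$ and is continuous at $\phi$. Then $n^{r/(2r+1)}(\phi_n-\phi)\xrightarrow{D}N(\mu,\sigma^2)$, with $\sigma^2$ as in (b) and*

$$\mu=-\frac{AC_1g(\phi)\,C^r\,G^{(r+1)}(\phi)\,\beta_1}{\Gamma-(1-\gamma)/2}.$$

**Proof:** Lemma 3.1 gives B3 with $b_n=c_n^r$, so (a) is Theorem 2.1. Under B4 the conditions on the three series hold, and

$$n^\nu c_n^r=C^rn^{[1-(2r+1)\gamma]/2}.$$

Lemma 3.1 therefore gives B5 with $\Phi_2=\beta_2G'(\phi)/C$. In case (b), $\Phi_1=0$. In case (c), $\Phi_1=C^r\beta_1G^{(r+1)}(\phi)$. Apply Theorem 2.2. ∎

A bounded $G^{(r+1)}$ makes $G^{(r)}$ Lipschitz, so parts (a) and (c) contain Corollary 3.1 of Crowell and Sen. Their Theorems 2.1 and 2.2 are contained in the next result.

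**Corollary 3.1:** *Assume B1 and B2, let $c_n\to0$, and take*

$$\hat h_n(x)=\frac{N_n(g(x+c_n))-N_n(g(x-c_n))}{2c_n}.$$

*(a) Suppose that $\sum a_n=\infty$, $\sum a_nc_n<\infty$ and $\sum a_n^2/c_n<\infty$. If $G''$ is bounded, or $G''$ is Lipschitz, or $G'''$ is bounded, then $\phi_n\to\phi$ a.s.*

*(b) Assume B4 and put $\Sigma=C_1^2g(\phi)^2G'(\phi)/2$. Then*

$$n^{(1-\gamma)/2}(\phi_n-\phi)\xrightarrow{D}N\Big(\mu,\ \frac{A^2C^{-1}\Sigma}{2\Gamma-(1-\gamma)}\Big)$$

*in each of the following cases.*

1. *$G''$ is bounded and is continuous at $\phi$, and $\gamma\ge1/3$. Here $\mu=0$.*
2. *$G''$ is Lipschitz or $G'''$ is bounded, and $\gamma>1/5$. Here $\mu=0$.*
3. *$G'''$ is bounded and is continuous at $\phi$, and $\gamma=1/5$. Here $\mu=-AC^2C_1g(\phi)G'''(\phi)/[6(\Gamma-2/5)]$.*

**Proof:** This is (3.1) with $k=\frac12$ on $(-1,1]$, for which $\beta_2=\frac12$. This kernel has order $1$, with $\beta_1=0$, and also order $2$, with $\beta_1=\frac16$. Apply Theorem 3.1 with $r=1$ under the hypothesis that $G''$ is bounded, and with $r=2$ under the other hypotheses. ∎

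The denominator in parts (a) and (b) of their Theorem 2.2 is to be read as $2\Gamma-(1-\gamma)$, which is the value their proof produces.

**Remark:** Strict monotonicity of $g$ does not ensure convergence. Let $F$ have density $te^{-t}$ and let $C_1>4C_2$. Then $H'(t)=(1-e^{-2t})/2$, and $D$ increases strictly from $-C_2$ to $C_1/4-C_2>0$. Take a smooth, strictly increasing $g$ with bounded derivatives, with $g(\phi)=\phi^*$, and with $g'(x_0)=0$ at some $x_0\ne\phi$. Use the difference quotient, with $a_n=A/n$, $c_n=Cn^{-2/3}$ and $\phi_1=x_0$. Assumptions A1–A4 and A5(a) of Crowell and Sen all hold.

Now $W_n(x_0)=0$ unless $N_n$ has a renewal in $(g(x_0-c_n),g(x_0+c_n)]$. Since $G'(x_0)=0$ and $G''$ is bounded, this has probability at most $c_n^2\sup|G''|$. For small $C$ these probabilities sum to less than one. Hence, with positive probability, $\phi_n=x_0$ for every $n$.

## REFERENCES

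Barlow, R. E. and Proschan, F. (1965). *Mathematical Theory of Reliability*. Wiley, New York.

Cheng, X., Bartlett, P. L. and Jordan, M. I. (2019). Quantitative weak convergence for discrete stochastic processes. arXiv:1902.00832.

Chung, K. L. (1954). On a stochastic approximation method. *Ann. Math. Statist.* 25, 463–483.

Crowell, J. I. and Sen, P. K. (n.d.). Estimation of optimal block replacement policies. Report, University of North Carolina, Chapel Hill.

Fabian, V. (1968). On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1327–1332.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed. Wiley, New York.

Frees, E. W. (1983). On construction of sequential age replacement policies via stochastic approximation. Institute of Statistics Mimeo Series #1525, University of North Carolina.

Gladyshev, E. G. (1965). On stochastic approximation. *Theory Probab. Appl.* 10, 275–278.

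Haque, S. U., Wang, Z., Zhang, Z. and Maguluri, S. T. (2026). How accurately can a Gaussian approximate stochastic approximation iterates? arXiv:2602.13906.

Kong, S. T. and Srikant, R. (2026). Finite-sample Wasserstein error bounds and concentration inequalities for nonlinear stochastic approximation. arXiv:2602.02445.

Lindeberg, J. W. (1922). Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* 15, 211–225.

Neininger, R. and Rüschendorf, L. (2004). On the contraction method with degenerate limit equation. *Ann. Probab.* 32, 2838–2856.

Renlund, H. (2011). Limit theorems for stochastic approximation algorithms. arXiv:1102.4741.

Robbins, H. and Siegmund, D. (1971). A convergence theorem for nonnegative almost supermartingales and some applications. In *Optimizing Methods in Statistics* (J. S. Rustagi, ed.), 233–257. Academic Press, New York.

Trotter, H. F. (1959). An elementary proof of the central limit theorem. *Arch. Math.* 10, 226–234.
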